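# RelayFL: Fully Supervised Rates from Logarithmically Many Labels, and the Phase Transition Where They End

Claude

*Autonomous unpublished manuscript*

## Abstract

In semi-supervised federated learning, a server with few labels asks unlabeled clients to train on strongly augmented data, using pseudo-labels from the global model. The analysis of this mechanism in SemiFL assumes an initial model that already has the target precision on confident inputs, so it does not say how many labels can be saved. We remove that assumption and determine the minimax risk as a joint function of the labeled and unlabeled sample sizes. The answer has a phase transition in the transmission exponent $\rho$, at $\rho_*=q/(q+d)$, where $q$ is the smoothness and $d$ the dimension. Below $\rho_*$, $O(\log n)$ labels and $n$ unlabeled inputs achieve the rate of $n$ labeled examples. Above $\rho_*$, no learner can do this. The effective sample size is then a weighted geometric mean of the two sample sizes, or a power of $n$ when labels are scarce. Our bounds match up to constants for $\rho\ne\rho_*$ and allow miscalibrated augmentation. They are attained by a one-pass federated algorithm that relays soft pseudo-labels through many rounds. We also show that thresholded hard pseudo-labels can be inconsistent, and that without a coverage condition unlabeled data gain only logarithmic factors.

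## 1 Introduction

Clients in a federated system often have abundant data and no means of labeling them. Diao, Ding and Tarokh [1] proposed SemiFL for this situation. In each round, clients label their inputs with the current global model and train on strongly augmented copies. On image benchmarks, a small labeled set at the server then gives accuracy close to that of full supervision.

To explain this, [1] introduced *adequate transmission*: augmented copies of confident inputs should cover the test distribution. Their risk bound concerns one round of training. Its hypotheses require the teacher's error on confident inputs to be of smaller order than the precision finally sought, and the teacher uses polynomially many labels. The bound thus describes how an accurate teacher is used, and leaves open how one is obtained. This leads to our question: *Starting from labeled and unlabeled samples alone, how many labels can strong augmentation replace?*

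We answer it by running the augmentation backwards. If augmentation preserves calibration, the class probability is a martingale along the reversed chain, and transmission drives this martingale towards zero or one. Each round of soft pseudo-labeling follows the chain for one more step. After many rounds, a crude teacher is consulted mostly on inputs whose labels are nearly certain. However, estimation errors accumulate along the way, and the competition between these effects produces a phase transition. Our contributions are as follows.

- We find the minimax excess risk for all labeled and unlabeled sample sizes and all levels of miscalibration (Theorem 1). Under exact calibration, logarithmically many labels give the fully supervised rate when $\rho<q/(q+d)$, and cannot do so when $\rho>q/(q+d)$.
- We attain this risk with a federated algorithm, RelayFL, that uses each unlabeled input once. The matching lower bound holds for centralized learners that know the augmentation and may apply it as often as they wish.
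- We show that two ingredients are needed. Without coverage of the input space, unlabeled data improve the supervised rate by at most a power of their logarithm (Theorem 2). With thresholded hard labels, even a perfect teacher can lead to constant excess risk (Proposition 2).

Section 2 discusses earlier work. Section 3 gives the model, the main theorem and the algorithm. Section 4 contains comparisons and ablations, and Section 5 concludes. All proofs are in the Appendix.

## 2 Related Work

**Semi-Supervised Federated Learning.** FedMatch [2] and SemiFL [1] adapt the thresholded pseudo-labels of FixMatch [3] to unlabeled clients. We take from [1] the nonparametric setting, the notion of transmission, and the rule that pseudo-labels come from a frozen global model. Repeatedly training a noised student on a teacher's soft labels is the Noisy Student method [4]. What is new here is its schedule, its analysis and its optimality.

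**The Value of Unlabeled Data.** Castelli and Cover [5] showed that labels have exponential value once unlabeled data identify the mixture components. Related results hold under cluster assumptions [6, 7], and self-training improves a weak classifier in mixture models [8]. For augmentation, Wei et al. [9] bound the error of consistency regularization under an expansion condition, and Zhai et al. [10] analyze the induced kernel. Oberman [11] gives fast transductive rates in terms of the augmentation edges that cross the label boundary. In our setting labels are noisy, classes need not form clusters, and augmentation may cross the decision boundary with constant probability. The benchmark is the supervised minimax rate of Audibert and Tsybakov [12].

**Harmonic Functions and Bootstrapping.** Harmonic label propagation is due to Zhu, Ghahramani and Lafferty [13]. Regressing a prediction on a better informed prediction is temporal-difference learning [14], which has also been applied to classification of sequence prefixes [15]. Our upper bound borrows two ideas from reinforcement learning: the stability of local averages under iteration [16, 17] and the law of total variance along a chain [18]. Here there is no discount factor or observed terminal reward. The effective horizon is determined by the transmission exponent and the sample sizes.

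## 3 Method

### 3.1 Problem

Let $S\subseteq[0,1]^d$ and $m:S\to[0,1]$. The server has $n_l\ge1$ IID pairs $(X^l,Y)$ with $X^l\sim\mathbb P_l$ and $\mathbb P(Y=1\mid X^l=x)=m(x)$. Independently, the clients hold a total of $n_u\ge1$ IID inputs $X\sim\mathbb P_u$.

A strong augmentation is a Markov kernel $\mathcal A$. We write $\tilde X\sim\mathcal A(X,\cdot)$, denote the law of $\tilde X$ by $\tilde{\mathbb P}$, and call $X$ the *parent* of $\tilde X$. All three input laws are concentrated on $S$. The *uncertainty* of an input is $u=\min\{m,1-m\}$. The excess risk of a classifier is
$$\mathcal R(\hat C)=\int|2m-1|\,\mathbf 1\big\{\hat C\ne\mathbf 1\{m>1/2\}\big\}\,d\mathbb P_l .$$

Distances and balls $B(x,h)$ refer to the maximum norm. Fix $q\in(0,1]$, $\alpha\ge0$, $\rho>0$, $L,C_0\ge1$, $c_0,c_1\in(0,1]$ and $\eta\ge0$. We make five assumptions.

**(A1) Smoothness.** $|m(x)-m(x')|\le L\|x-x'\|^q$ on $S$.

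**(A2) Margin.** $\mathbb P_l(|m-1/2|\le t)\le C_0t^\alpha$ for all $t>0$.

**(A3) Coverage.** Both $\mathbb P_l$ and $\tilde{\mathbb P}$ give mass at least $c_0h^d$ to $B(x,h)$, for all $x\in S$ and $h\le1$.

*Explanation of (A1)–(A3).* The first two conditions are those of [1]. The third is the lower mass bound implied by the strong density assumption of [12]. It is absent from [1], and Theorem 2 shows that it cannot be dropped here.

**(A4) Calibration.** $\big|\mathbb E[m(X)\mid\tilde X]-m(\tilde X)\big|\le\eta$ almost surely.

*Explanation of (A4).* In [1], the augmented input has a label $\tilde Y$ with $\mathbb P(\tilde Y=1\mid\tilde X)=m(\tilde X)$, and $\mathbb P(\tilde Y=1\mid X,\tilde X)=m(X)$ for confident $X$. Imposing the second identity for all $X$ gives (A4) with $\eta=0$. For example, (A4) holds with $\eta=0$ if natural inputs have coordinates missing completely at random and the augmentation randomly masks further coordinates.

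**(A5) Transmission.** For each $\delta\in(0,1/2]$, $\mathbb P(u(X)\le\delta\mid\tilde X)\ge c_1\delta^\rho$ almost surely.

*Explanation of (A5).* Every augmented input has some chance of coming from a confident parent. When $\tilde{\mathbb P}$ and $\mathbb P_l$ are within constant factors of each other, this combines the tail and transmission conditions of [1], with their exponent $\rho=s+v$. We state it in terms of the true $m$, since no teacher is given.

Let $\mathcal R^*$ be the minimax value of $\mathbb E\,\mathcal R(\hat C)$ over all problems satisfying (A1)–(A5). The infimum is over all learners that see the pooled data and know $\mathcal A$. Constants $c,C>0$ may depend on $d,q,\alpha,\rho,L,C_0,c_0,c_1$, but never on $n_l,n_u,\eta$.

### 3.2 Theoretical Analysis of the Value of Unlabeled Data

Put
$$\beta=\frac q{2q+d},\qquad \rho_*=\frac q{q+d},\qquad\kappa=\frac\rho{\rho_*}.$$
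For an uncertainty level $\delta\in(0,1]$, define
$$\varepsilon_l(\delta)=\min\Big\{\delta,\Big(\frac\delta{n_l}\Big)^\beta\Big\},\qquad
\varepsilon_u(\delta)=\Big(\frac{\max\{1,\delta^{1-\kappa}\}}{n_u}\Big)^\beta+\frac\eta{\delta^\rho}.$$
Informally, $\varepsilon_l(\delta)$ is the server's precision on inputs of uncertainty $\delta$. The quantity $\varepsilon_u(\delta)$ is the error incurred when clients carry that information to the decision boundary. Let
$$\varepsilon_*=\max_{0<\delta\le1}\ \min\{\varepsilon_l(\delta),\varepsilon_u(\delta)\}.$$

**Theorem 1.**

(a) *If $\rho\ne\rho_*$, then*
$$\mathcal R^*\le C\big(\varepsilon_*^{1+\alpha}+e^{-cn_l}\big).$$
*If $\rho=\rho_*$, this holds with $\varepsilon_*\log(e/\varepsilon_*)$ in place of $\varepsilon_*$.*

(b) *Suppose that $\alpha q\le d$, that $L,C_0$ are large enough, and that $c_0,c_1$ are small enough, in terms of $d,q,\alpha,\rho$. Then, for every $\rho>0$,*
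$$\mathcal R^*\ge c\big(\varepsilon_*^{1+\alpha}+2^{-n_l}\big).$$
*This remains true for problems in which $\mathbb P_l=\mathbb P_u$ and all three input laws have densities bounded above and below on $S$.*

The condition $\alpha q\le d$ is the usual one in the supervised lower bound [12]. For exact calibration, the theorem takes an explicit form.

**Corollary 1.** *In the setting of Theorem 1(b), let $\eta=0$, $\rho\neq\rho_*$ and $C\log(2n_u)\le n_l\le n_u$. Then*
$$\mathcal R^*\asymp N^{-q(1+\alpha)/(2q+d)},$$
*which is the supervised rate for $N$ labels, where $N$ is given below.*

| Regime | Effective number of labels $N$ | Rounds that suffice, in order |
|---|---|---|
| $\rho<\rho_*$ | $n_u$ | $n_u^{\beta\rho}$ |
| $\rho>\rho_*$ and $n_l\ge n_u^{1/(1+\rho)}$ | $n_u^{\rho_*/\rho}\,n_l^{1-\rho_*/\rho}$ | $(n_u/n_l)^{\rho_*}$ |
| $\rho>\rho_*$ and $n_l\le n_u^{1/(1+\rho)}$ | $n_u^{(1+\rho_*)/(1+\rho)}$ | $n_u^{\rho\rho_*/(1+\rho)}$ |

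### 3.3 Relay Training

Regressing a teacher's soft label $f(X)$ on $\tilde X$ estimates $\mathbb E[f(X)\mid\tilde X]$. After $T$ rounds, the prediction at $x$ is therefore an average of the initial teacher over the $T$-th generation ancestors of $x$. The following two observations, made rigorous in Appendix A, guide the design.

- **Ancestors become confident.** Their average uncertainty after $t$ generations is $O(t^{-1/\rho})$. This quantity also bounds the total variance contributed by all earlier generations.
- **Long relays need fine resolution.** To reach precision $\varepsilon$, each of the roughly $t$ rounds at depth about $t$ can afford bias $\varepsilon/t$. This shrinks the averaging windows by a factor $t^{d/q}$ in volume. These rounds must also share the data, which costs another factor $t$.

The relative sample cost of the rounds at depth about $t$ is thus $t^{1+d/q-1/\rho}$. It decreases with depth exactly when $\rho<\rho_*$. In that case the relay can be long at no cost in rate. Otherwise, labels are valuable because they shorten it.

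### 3.4 The RelayFL Algorithm

We use a box-kernel average evaluated on a grid. Given pairs $(z_i,y_i)$, a bandwidth $h$ and a real number $k>0$, partition $\mathbb R^d$ into cubes of side $h$. The *window* of $x$ is the closed cube of side $3h$ concentric with the grid cube containing $x$. It contains $B(x,h)$ and lies in $B(x,2h)$. Let $\mathrm{Avg}_{h,k}(x)$ be the mean of those $y_i$ for which $z_i$ is in the window, if there are at least $k$ of them, and zero otherwise. The server can compute this function from per-cube sums and counts.

Given a target precision $\varepsilon$ and a level $\delta$ with $0<\varepsilon\le\delta\le1$, set
$$T=\lceil\delta^{-\rho}\rceil,\qquad a=\frac12\Big(\frac1\rho+\frac1{\rho_*}\Big),\qquad
\Sigma_1=\sum_{t=1}^Tt^{a-1-1/\rho},\qquad\Sigma_2=\sum_{t=1}^Tt^{-a\rho_*},$$
$$k_t=\frac{\Sigma_1t^{-a}}{\varepsilon^2},\qquad h_t=\Big(\frac{\varepsilon\,t^{-a\rho_*}}{\Sigma_2}\Big)^{1/q},\qquad n_t=\Big\lceil\frac{2k_t}{c_0h_t^d}\Big\rceil.\tag{1}$$
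Rounds are numbered backwards, so $t=1$ is the last round.

> **Algorithm 1: RelayFL**
>
> **Server initializes** the model $f_{T+1}$ from its labels.
> - *Hard start*, if $\delta=\varepsilon$: put $f_{T+1}=\mathbf 1\{\mathrm{Avg}_{h,k}>1/2\}$, with $h=\frac12(8L)^{-1/q}$ and $k=c_0h^dn_l/2$.
> - *Soft start*, if $\delta>\varepsilon$: put $f_{T+1}=\mathrm{Avg}_{h,k}$, with $h=\varepsilon^{1/q}$ and $k=\delta/\varepsilon^2$.
>
> **For** $t=T,T-1,\dots,1$:
> 1. The server broadcasts $f_{t+1}$.
> 2. Clients take $n_t$ unused inputs $X_{t,i}$ and form the pairs $(\tilde X_{t,i},f_{t+1}(X_{t,i}))$.
> 3. Clients upload per-cube sums and counts, and the server forms $f_t=\mathrm{Avg}_{h_t,k_t}$ of these pairs.
>
> **Output** $\hat C=\mathbf 1\{f_1>1/2\}$.

**Proposition 1.** *RelayFL uses at most $C\varepsilon^{-1/\beta}\,\Xi(\delta)$ unlabeled inputs, where $\Xi(\delta)=\max\{1,\delta^{1-\kappa}\}$ for $\rho\ne\rho_*$ and $\Xi(\delta)=\log^{1/\beta}(e/\delta)$ for $\rho=\rho_*$. Suppose that $\eta\le\varepsilon\delta^\rho$ and, for a soft start, that $n_l\ge2\delta\varepsilon^{-1/\beta}/c_0$. Then*
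$$\mathbb E\,\mathcal R(\hat C)\le C\big(\varepsilon^{1+\alpha}+e^{-cn_l}\big).$$

## 4 Comparisons and Ablations

**Comparison with supervised learning.** The performance goal in [1] is for federated semi-supervised learning to approach its centralized and fully supervised counterparts. In our model it matches the centralized rate for every $\rho\ne\rho_*$. For $\eta=0$ and $n_l=o(n_u)$, the fully supervised rate is attainable below $\rho_*$ and unattainable above it. The term $2^{-n_l}$ shows that order $\log n_u$ labels are needed for any rate polynomial in $n_u$.

**Comparison with the SemiFL bound.** The rate in [1] is $n_u^{-q(1+\alpha)/\{q(\alpha+3+\rho)+d\}}$. It suggests a gain for $n_l=n_u^\zeta$ only when $\zeta$ is below a critical value smaller than one. Under our assumptions with $\eta=0$, every $\zeta\in(0,1)$ gives a polynomial gain. For $\rho<\rho_*$ our rate is strictly faster and needs no accurate teacher. In contrast, when $\rho d>q(\alpha+2)$ and $n_l\le n_u^{1/(1+\rho)}$, no learner attains the rate of [1] from the samples alone.

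**Ablation of calibration.** As $n_u\to\infty$,
$$\varepsilon_*\to\min\Big\{n_l^{-\beta},\ \eta^{1/(1+\rho)},\ \big(\eta\,n_l^{-\rho}\big)^{\beta/(\beta+\rho)}\Big\}.$$
Unlimited unlabeled data therefore improve the order of the risk exactly when $\eta=o(n_l^{-\beta})$.

**Ablation of coverage.** Under (A1) and (A2) alone, labels achieve the rate $n_l^{-q(1+\alpha)/\{(2+\alpha)q+d\}}$ [12, Section 4]. Augmentation then adds almost nothing.

**Theorem 2.** *Drop (A3), let $\eta=0$, and take $L,C_0$ large enough and $c_1$ small enough. For $n_u\ge4$, the minimax risk is at least*
$$c\,(\log n_u)^{-(1+\alpha)/\rho}\;n_l^{-q(1+\alpha)/\{(2+\alpha)q+d\}}.$$
*This holds even if $\mathbb P_l=\mathbb P_u$ and $\tilde{\mathbb P}$ is within constant factors of $\mathbb P_l$.*

**Ablation of soft labels.** Consider the following rule with infinite unlabeled data. Keep the parents for which $\max\{f,1-f\}\ge\tau$, give them the labels $\mathbf 1\{f>1/2\}$, and replace $f$ by the regression of these labels on $\tilde X$.

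**Proposition 2.** *There is a problem satisfying (A1)–(A5), with $\eta=0$ and suitable constants, on which this rule, started from $f=m$, has excess risk at least $1/25$ after every round. This holds for every sequence of thresholds in $[1/2,1]$.*

The proof in [1] applies calibration to the pairs that survive the threshold. Proposition 2 shows that calibration after selection is a separate hypothesis, which does not follow from calibration before selection. RelayFL does not need it.

## 5 Conclusion

We determined how many labels strong augmentation can replace when no accurate teacher is supplied. Under exact calibration and below an explicit transmission threshold, it replaces all but logarithmically many. Above the threshold it gives a smaller polynomial gain, whose exponent we identified.

The results have limits. A logarithmic gap remains at $\rho=\rho_*$. The schedule uses the model parameters, clients are IID, and the learner is a local average rather than a neural network. We do not claim that the number of rounds is optimal.

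# Appendix

## A Proof of the Upper Bound

We write the final prediction as an average over random ancestors. Its error is a bias term plus a martingale that runs backwards through the rounds. The variance of this martingale is controlled by the uncertainty of the ancestors, which in turn is controlled by martingales of the same kind. Solving the resulting inequality gives the bound.

Throughout, $p=2+\alpha$ and $\|\cdot\|_p$ is the $L^p$ norm over the data. We use Burkholder's inequality [19, Theorem 21.1] in the following form. If a martingale $M$ starts at zero, has increments bounded by $b$, and has predictable quadratic variation at most $V$, then
$$\|M\|_p\le C_p\big(\|V\|_p^{1/2}+b\big).\tag{2}$$

### A.1 One step of the reversed augmentation

Let $\varphi=m(1-m)$ and $v(\tilde X)=\mathrm{Var}(m(X)\mid\tilde X)$. Define $b_0=1/2$ and $b_{j+1}=b_j-c_1(b_j/2)^{1+\rho}$.

**Lemma 1.** *We have $0<b_j\le C(j+1)^{-1/\rho}$. Moreover, almost surely,*
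$$\mathbb E[u(X)\wedge b_j\mid\tilde X]\le\big(u(\tilde X)\wedge b_{j+1}\big)+\eta,\tag{3}$$
$$\mathbb E[\varphi(X)\mid\tilde X]\le\varphi(\tilde X)-v(\tilde X)+\eta.\tag{4}$$

*Proof.* We have $b_{j+1}\ge b_j/2>0$. The inequality $(1-z)^{-\rho}\ge1+\rho z$ gives $b_{j+1}^{-\rho}\ge b_j^{-\rho}+\rho c_12^{-1-\rho}$, which proves the first claim.

Since $u$ is a concave, 1-Lipschitz function of $m$, Jensen's inequality and (A4) bound the left side of (3) by $u(\tilde X)+\eta$. By (A5), it is also at most $b_j-(b_j/2)\,c_1(b_j/2)^\rho=b_{j+1}$. This proves (3).

With $\bar m=\mathbb E[m(X)\mid\tilde X]$, the left side of (4) equals $\bar m(1-\bar m)-v(\tilde X)$. Now apply (A4). ∎

### A.2 Unrolling the rounds

Write $f_t(z)=\sum_i\omega_{t,i}(z)f_{t+1}(X_{t,i})$, where the averaging weights $\omega_{t,i}$ depend only on the augmented inputs of round $t$. Let $\mathcal B_t$ be the set of $z$ whose window contains fewer than $k_t$ of those inputs. For $z\in S$, the expected count is at least $2k_t$ by (A3) and (1). Chernoff's bound gives
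$$\mathbb P(z\in\mathcal B_t)\le e^{-k_t/4}.\tag{5}$$

Fix $x\in S$, and write $\nu f=\int f\,d\nu$. Let $\nu_0$ be the unit mass at $x$. Recursively, let $\nu_t$ put mass $w_{t,i}=\nu_{t-1}\omega_{t,i}$ at $X_{t,i}$. Then
$$f_1(x)=\nu_Tf_{T+1},\qquad0\le w_{t,i}\le1/k_t,\qquad\sum_iw_{t,i}\le1.$$
The measure $\nu_{t-1}$ depends only on the inputs of rounds $1,\dots,t-1$ and their augmentations. It is therefore independent of the inputs of round $t$ and their augmentations.

Call $\phi$ *admissible* if $\phi=\psi\circ m$ for a 1-Lipschitz $\psi:[0,1]\to[0,1]$. By (A1), every admissible $\phi$ satisfies
$$\Big|\sum_iw_{t,i}\phi(\tilde X_{t,i})-\nu_{t-1}\phi\Big|\le L(2h_t)^q+\nu_{t-1}(\mathcal B_t).\tag{6}$$

**Lemma 2.** *If $\eta\le\varepsilon\delta^\rho$, then $\|\nu_Tm-m(x)\|_p\le C\varepsilon$ and $\|\nu_Tu\|_p\le C\delta$.*

*Proof.* **Bias.** The terms with $t\ge T/2$ show that $\Sigma_1\ge cT^{a-1/\rho}$. Since $T\le2\delta^{-\rho}$,
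$$1/k_t\le1/k_T\le C\varepsilon^2T^{1/\rho}\le C\varepsilon^2/\delta\le C\varepsilon.\tag{7}$$
Let
$$H=\sum_{t=1}^T\big\{\eta+L(2h_t)^q+\nu_{t-1}(\mathcal B_t)\big\}.$$
We have $T\eta\le2\varepsilon$ and $\sum_th_t^q=\varepsilon$. Since $\nu_{t-1}(\mathcal B_t)\le1$, independence, (5) and (7) give $\|\nu_{t-1}(\mathcal B_t)\|_p\le e^{-c/\varepsilon}$. As $T\le2\varepsilon^{-\rho}$, it follows that $\|H\|_p\le C\varepsilon$.

**Martingales.** For deterministic admissible functions $\phi_1,\dots,\phi_T$, some of which may be zero, let
$$M=\sum_t\sum_iw_{t,i}\Big(\phi_t(X_{t,i})-\mathbb E[\phi_t(X_{t,i})\mid\tilde X_{t,i}]\Big).$$
Reveal all augmented inputs first, and then the parents in lexicographic order of $(t,i)$. The weights are predictable in this filtration, so $M$ is a martingale with increments at most $1/k_T$. A 1-Lipschitz map does not increase variance. Hence the predictable variation of $M$ is at most
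$$V=\sum_{t=1}^T\frac{v_t}{k_t},\qquad\text{where }v_t=\sum_iw_{t,i}\,v(\tilde X_{t,i}).$$
By (2), every such martingale satisfies
$$\|M\|_p\le\Gamma:=C_p\big(\|V\|_p^{1/2}+1/k_T\big)<\infty.\tag{8}$$

**Three telescoping sums.** First take $\phi_t=m$ for all $t$. Summing (A4) and (6) over the rounds gives
$$\|\nu_Tm-m(x)\|_p\le\|H\|_p+\Gamma.\tag{9}$$

Next fix $t$, and take $\phi_s=u\wedge b_{t-s}$ for $0\le s\le t$ and $\phi_s=0$ for $s>t$. By (3) and (6), for $1\le s\le t$ the difference $\nu_s\phi_s-\nu_{s-1}\phi_{s-1}$ is at most the sum of the round-$s$ terms of $H$ and $M$. Since $\phi_t=u$ and $\phi_0\le b_t$,
$$\|\nu_tu\|_p\le b_t+\|H\|_p+\Gamma.\tag{10}$$

Finally take $\phi_s=\varphi$ for $s\ge t$ and zero otherwise. By (4) and (6), $\sum_{s\ge t}v_s\le\nu_{t-1}\varphi+H+M$. Since $\varphi\le u$, (10) gives
$$\Big\|\sum_{s\ge t}v_s\Big\|_p\le b_{t-1}+2\|H\|_p+2\Gamma.\tag{11}$$

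**Closing the bound.** Let $\Delta_t=1/k_t-1/k_{t-1}$, with $1/k_0=0$. Then $0\le\Delta_t\le C\varepsilon^2t^{a-1}/\Sigma_1$ and $V=\sum_t\Delta_t\sum_{s\ge t}v_s$. By Lemma 1, (7) and (11),
$$\|V\|_p\le\frac{C\varepsilon^2}{\Sigma_1}\sum_{t=1}^Tt^{a-1-1/\rho}+\frac{2\|H\|_p+2\Gamma}{k_T}\le C\varepsilon^2+C\varepsilon\Gamma.$$
Substituting into (8) yields $\Gamma\le C\varepsilon+C\sqrt{\varepsilon\Gamma}$, so $\Gamma\le C\varepsilon$. The lemma follows from (9), (10) and $b_T\le C\delta$. ∎

### A.3 Proof of Proposition 1

**Sample size.** By (7), $k_t\ge c$, so $n_t\le Ck_th_t^{-d}$. Using $1-\rho_*d/q=\rho_*$ and $2+d/q=1/\beta$,
$$\sum_tn_t\le C\varepsilon^{-1/\beta}\,\Sigma_1\Sigma_2^{d/q}\sum_tt^{-a\rho_*}=C\varepsilon^{-1/\beta}\,\Sigma_1\Sigma_2^{1/\rho_*}.$$
There are three cases.

- If $\rho<\rho_*$, then $1/\rho_*<a<1/\rho$, and both sums are bounded.
- If $\rho>\rho_*$, then $\Sigma_1\le CT^{a-1/\rho}$ and $\Sigma_2^{1/\rho_*}\le CT^{1/\rho_*-a}$. Their product is at most $C\delta^{1-\kappa}$.
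- If $\rho=\rho_*$, both sums are at most $C\log(e/\delta)$, and $1+1/\rho_*=1/\beta$.

**Pointwise error.** We have
$$f_1(x)-m(x)=\big(\nu_Tm-m(x)\big)+\nu_T(f_{T+1}-m).$$
Lemma 2 bounds the first term by $C\varepsilon$ in $L^p$. We now do the same for the second.

For the *hard start*, $m$ differs from $m(z)$ by at most $1/8$ within the window of $z\in S$. Only a bounded number of grid cubes meet $S$. By the Chernoff and Hoeffding inequalities, with probability at least $1-Ce^{-cn_l}$ the server's local average is within less than $1/4$ of $m$ throughout $S$. Condition on a labeled sample with this property. Where $u\le1/4$, the rounded prediction is the Bayes label and $|f_{T+1}-m|=u$. Elsewhere, $|f_{T+1}-m|\le1-u\le3u$. Thus
$$\|\nu_T(f_{T+1}-m)\|_p\le3\|\nu_Tu\|_p\le C\delta=C\varepsilon.$$

For the *soft start*, let $w_i$ be the $\nu_T$-integral of the averaging weight of the $i$-th labeled point. Then $w_i\le1/k=\varepsilon^2/\delta\le\varepsilon$. The condition on $n_l$ gives the analogue of (5). Therefore the analogue of (6) holds with a right side $H'$ satisfying $\|H'\|_p\le C\varepsilon$. Hence
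$$|\nu_T(f_{T+1}-m)|\le H'+\Big|\sum_iw_i\big(Y_i-m(X_i^l)\big)\Big|.$$
Given $\nu_T$ and the labeled inputs, the last sum has independent centered terms. Its variance is at most
$$k^{-1}\sum_iw_iu(X_i^l)\le k^{-1}(\nu_Tu+H').$$
This has $L^p$ norm at most $C\delta/k=C\varepsilon^2$, so (2) gives the required bound.

**Excess risk.** Let $\mu(x)=|m(x)-1/2|$. A disagreement with the Bayes classifier at $x$ requires $|f_1(x)-m(x)|\ge\mu(x)$. Apply Markov's inequality, split the range of $\mu$ at the points $2^j\varepsilon$, and use (A2):
$$\mathbb E\,\mathcal R(\hat C)\le\int2\mu\min\{1,(C\varepsilon/\mu)^p\}\,d\mathbb P_l\le C\varepsilon^{1+\alpha}\sum_{j\ge0}2^{j(1+\alpha-p)}\le C\varepsilon^{1+\alpha}.$$
For the hard start this bound is conditional on the labeled sample, and the exceptional event adds $Ce^{-cn_l}$. ∎

### A.4 Proof of Theorem 1(a)

Put $\varepsilon=R\varepsilon_*$, where $R$ is a large constant, multiplied by $\log(e/\varepsilon_*)$ if $\rho=\rho_*$. We may assume $\varepsilon<1$, since the risk is at most one.

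Suppose first that $\varepsilon_u(1)\ge\varepsilon_l(1)$. Then $\varepsilon_*=n_l^{-\beta}$. Use the soft start with $\delta=1$ and no client rounds. The argument of Section A.3 applies with $\nu_0$ in place of $\nu_T$.

Otherwise, the increasing function $\varepsilon_l$ and the nonincreasing function $\varepsilon_u$ meet at some $\delta_*$, with common value $\varepsilon_*$. Take $\delta=\max\{\delta_*,\varepsilon\}$. The identity $\varepsilon_u(\delta_*)=\varepsilon_*$ implies
$$\eta\le\varepsilon\delta^\rho,\qquad n_u\ge R^{1/\beta}\varepsilon^{-1/\beta}\max\{1,\delta^{1-\kappa}\}.$$
So there are enough unlabeled inputs for Proposition 1. If $\delta=\varepsilon$, the hard start applies. If $\delta>\varepsilon$, then $\delta=\delta_*>\varepsilon_*$, and $\varepsilon_l(\delta_*)=\varepsilon_*$ gives $n_l=R^{1/\beta}\delta\varepsilon^{-1/\beta}$. The soft start then applies. ∎

## B Proof of the Lower Bounds

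We use Assouad's method. Since the learner knows $\mathcal A$, all hypotheses must share one augmentation, while each must remain calibrated. We first show how to restore calibration by slightly reweighting inputs with certain labels. We then choose augmentations for which very little reweighting is needed.

### B.1 A family of problems with a common augmentation

Fix four disjoint closed cubes $Q_E,Q_F,Z_0,Z_1\subset[0,1]^d$ with $Q_F=Q_E+\xi$ and $\mathrm{vol}(Z_0)=\mathrm{vol}(Z_1)\ge2\,\mathrm{vol}(Q_E)$. Let $0<2\varepsilon\le\delta\le1/4$. A *design* consists of:

- a measure $\lambda$ on a set $W\subseteq Q_E\cup Q_F$, with $\lambda(W)\le\mathrm{vol}(Z_0)$;
- maps $\pi:W\to W$ and $g:W\to[0,1)$ such that the image of $g\lambda$ under $\pi$ is at most $C\lambda$;
- functions $m_\sigma=m_0+\varepsilon\sum_{j=1}^J\sigma_j\psi_j$ from $W$ to $[0,1]$, for $\sigma\in\{\pm1\}^J$, where the $\psi_j:W\to[0,1]$ are positive on disjoint sets.

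Set $m_\sigma=y$ on $Z_y$. On $W$, for these $\sigma$ and also for $\sigma=0$, define
$$p_1^\sigma=m_\sigma-g\cdot(m_\sigma\circ\pi),\qquad p_0^\sigma=1-g-p_1^\sigma,\qquad r_j=\psi_j-g\cdot(\psi_j\circ\pi).$$
Thus $p_1^\sigma-p_1^0=\varepsilon\sum_j\sigma_jr_j$. We require three properties.

- **(D1)** $p_y^0>0$ and $|p_y^\sigma-p_y^0|\le p_y^0/2$ for $y=0,1$.
- **(D2)** At each $x\in W$, either $g(x)\le1/2$, or else $g(x)\le1-\delta^\rho$ and $m_0(x)=m_0(\pi(x))=\delta$.
- **(D3)** Where $\psi_j>0$, we have $m_0\in\{\delta,1/2\}$. There is a set $E_j$ on which $m_0=1/2$ and $\psi_j\ge c$.

**Lemma 3.** *A design yields problems with regression functions $m_\sigma$ on $S=W\cup Z_0\cup Z_1$ and a common augmentation. They satisfy (A4) with $\eta=0$, and (A5) for small $c_1$. The laws $\mathbb P_l=\mathbb P_u$ and $\tilde{\mathbb P}$ are within constant factors of $\lambda+\mathrm{Leb}|_{Z_0\cup Z_1}$.*

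*If, for a small enough constant $c$ and every $j$,*
$$n_l\,\frac{\varepsilon^2}\delta\,\lambda(\psi_j>0)+(n_l+n_u)\,\varepsilon^2\!\int\frac{r_j^2}{p_0^0\wedge p_1^0}\,d\lambda\le c,\tag{12}$$
*then every learner has expected excess risk at least $c\,\varepsilon\sum_j\lambda(E_j)$ on one of these problems.*

*If $|p_1^\sigma-p_1^0|\le\eta$ for all $\sigma$, the same conclusions hold for a family satisfying (A4) at level $\eta$, with the second term of (12) omitted.*

*Proof.* **Construction.** Choose $Z_y'\subseteq Z_y$ of volume $\int p_y^0\,d\lambda$. Choose a measurable map $\Phi_y:Z_y'\to W$ that sends Lebesgue measure to $p_y^0\lambda$. Such a map exists because Lebesgue measure has no atoms. Put $\Lambda_\sigma=(p_y^\sigma/p_y^0)\circ\Phi_y$ on $Z_y'$, and $\Lambda_\sigma=1$ elsewhere. By (D1), $\Lambda_\sigma\in[1/2,3/2]$.

Let the law of $(X,\tilde X)$ be proportional to the sum of the following measures, and set $\mathbb P_l=\mathbb P_u$.

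1. The pairs $(x,x)$, with $x$ distributed according to $\lambda$.
2. The pairs $(\pi(x),x)$, with $x$ distributed according to $g\lambda$.
3. The pairs $(z,\Phi_y(z))$, with density $\Lambda_\sigma$ on $Z_y'$, for $y=0,1$.
4. The pairs $(z,z)$, with density $\Lambda_\sigma$ on $Z_0\cup Z_1$.

Since $p_0^\sigma+p_1^\sigma=1-g$, the total mass is $2\lambda(W)+2\,\mathrm{vol}(Z_0)$ for every $\sigma$. The law depends on $\sigma$ only through the factor $\Lambda_\sigma(X)$. Hence the conditional law $\mathcal A$ of $\tilde X$ given $X$ does not depend on $\sigma$. The claimed bounds on the marginals follow directly from the list.

**Calibration and transmission.** An augmented input in $Z_0\cup Z_1$ is its own parent, so (A4) and (A5) hold there. Given $\tilde X=x\in W$, the parent is $x$ with probability $1/2$, is $\pi(x)$ with probability $g(x)/2$, and lies in $Z_y$ with probability $p_y^\sigma(x)/2$. The definition of $p_1^\sigma$ now gives exact calibration.

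The parent has $u=0$ with probability at least $(1-g(x))/2$. In the first case of (D2), this is at least $1/4$. In the second it is at least $\delta^\rho/2$, which proves (A5) at all levels up to $2\delta$. In that case every parent has $u\le2\delta$, so (A5) holds at higher levels too.

**Information.** Let $\sigma$ and $\sigma'$ differ only in coordinate $j$. Their input laws differ only on $Z_0'\cup Z_1'$. Changing variables by $\Phi_y$, their $\chi^2$ divergence is at most
$$C\sum_y\int_{Z_y'}(\Lambda_\sigma-\Lambda_{\sigma'})^2=C\sum_y\int\frac{(2\varepsilon r_j)^2}{p_y^0}\,d\lambda.$$
Their conditional label laws differ only where $\psi_j>0$. There, by (D3), the Kullback–Leibler divergence is at most $C\varepsilon^2/\delta$. Thus (12) makes the divergence between the full data sets at most $1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

For uniformly random $\sigma$, the prediction at any $x\in E_j$ therefore disagrees with the Bayes label with probability at least $1/4$. Each disagreement costs $2\varepsilon\psi_j(x)$. Integrating over the sets $E_j$ proves the risk bound.

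**Miscalibration.** For the last claim, use $\Lambda_\sigma=1$ throughout. The input law then does not depend on $\sigma$, and the calibration error is $|p_1^\sigma-p_1^0|/2\le\eta$. The rest of the proof is unchanged. ∎

### B.2 Proof of Theorem 1(b)

The design uses an augmentation that zooms by a factor of two about the center of each cell. Ancestors are drawn towards the center, and the unlabeled data carry information about the cell only through a very small neighborhood of that point.

**Geometry.** Let $\varepsilon$ be at most a small constant. Put $h=\varepsilon^{1/q}$ and $J=\lceil c\,\varepsilon^{\alpha/d}/h\rceil^d$ with $c$ small. Since $\alpha q\le d$, we have $Jh^d\asymp\varepsilon^\alpha$.

Let $Q_0$ be a cube concentric with $Q_E$ and tiled by $J$ cubes $B(e_j,h)$. Its side is at most a quarter of that of $Q_E$. Define
$$E_j=B(e_j,h/2),\qquad F_j=\{x:\|x-e_j-\xi\|<h\},\qquad D=\{x\in Q_E:\mathrm{dist}(x,Q_0)\ge h\}.$$
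Let $\lambda$ be Lebesgue measure on $W=D\cup Q_F\cup\bigcup_jE_j$.

Set $m_0=1/2$ on each $E_j$, $m_0=\frac12+\frac14\mathrm{dist}(\cdot,Q_0)^q$ on $D$, and $m_0=\delta$ on $Q_F$. Put $\gamma=\delta^\rho$ and $\chi(s)=1-s^q$. The remaining objects are as follows.

- On $F_j$, with $s=\|x-e_j-\xi\|/h$, let
$$\psi_j(x)=\chi(s),\qquad\pi(x)=\frac{x+e_j+\xi}2,\qquad g(x)=\min\Big\{\frac{\chi(s)}{\chi(s/2)},\,1-\gamma\Big\}.$$
- On $E_j$, let $\pi(x)=x+\xi$, $g=1/2$ and $\psi_j(x)=\psi_j(x+\xi)/2$.
- Let $\psi_j=0$ outside $E_j\cup F_j$. Outside all these cells, let $g=0$ and $\pi(x)=x$.

**The design conditions.** The image of $g\lambda$ under $\pi$ is at most $(2^d+1)\lambda$. Conditions (D2) and (D3) hold by construction. The residual $r_j$ vanishes outside $F_j$, and on $F_j$ it equals
$$r_j=\big(\chi(s)-(1-\gamma)\chi(s/2)\big)_+=\big(\gamma\chi(s/2)-(1-2^{-q})s^q\big)_+\le\gamma\,\mathbf 1\{s^q\le C\gamma\}.\tag{13}$$
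On $F_j$, both $p_1^0=(1-g)\delta$ and $p_0^0=(1-g)(1-\delta)$ are at least $\gamma\delta\ge2\varepsilon r_j$. On $E_j$, $p_1^0=(1-\delta)/2$ and $p_0^0=\delta/2$. Elsewhere $p_1^0=m_0\in(0,1)$ and $p_0^0=1-m_0$. This proves (D1).

**Assumptions (A1)–(A3).** On each of $Q_E$ and $Q_F$, the perturbation is a signed sum of disjoint bumps of the form $(h^q-\|x-\text{center}\|^q)_+$, halved on $Q_E$. Such a sum is Hölder with an absolute constant, as is $\mathrm{dist}(\cdot,Q_0)^q$. The four cubes are a fixed distance apart, so (A1) holds.

On $S$ we have $|m_\sigma-1/2|\ge c\varepsilon$. For $c\varepsilon\le t<1/8$, the set $\{|m_\sigma-1/2|\le t\}$ lies within distance $(4t)^{1/q}$ of $Q_0$. Its volume is at most $C(\varepsilon^\alpha+t^{d/q})\le Ct^\alpha$. This gives (A2).

Every point of $S$ lies in a cube of side $h$ contained in $S$. Also, every subcube of $Q_E$ of side $10h$ contains such a cube, and the other three cubes lie wholly in $S$. Hence $\mathrm{vol}(S\cap B(x,t))\ge ct^d$ for all $x\in S$ and $t\le1$, which gives (A3).

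**The risk bound.** We have $\lambda(\psi_j>0)\le Ch^d$. By (13),
$$\int\frac{r_j^2}{p_0^0\wedge p_1^0}\,d\lambda\le\frac{\gamma^2}{\gamma\delta}\cdot Ch^d\gamma^{d/q}=Ch^d\delta^{\kappa-1}.$$
Also $\varepsilon^2h^d=\varepsilon^{1/\beta}$, $\delta^{\kappa-1}\le1/\delta$, and $|p_1^\sigma-p_1^0|\le\varepsilon\delta^\rho$. Lemma 3 therefore gives $\mathcal R^*\ge c\,\varepsilon Jh^d\ge c\,\varepsilon^{1+\alpha}$ whenever
$$2\varepsilon\le\delta\le\tfrac14,\qquad n_l\,\varepsilon^{1/\beta}\le c\,\delta,\tag{14}$$
and at least one of the following holds:
$$n_u\,\varepsilon^{1/\beta}\delta^{\kappa-1}\le c,\qquad\text{or}\qquad\varepsilon\delta^\rho\le\eta.\tag{15}$$

Let $\delta_*$ attain the maximum defining $\varepsilon_*$. Take $\varepsilon=c'\varepsilon_*$ with $c'$ small. Since $\varepsilon_l(\delta_*)\ge\varepsilon_*$, condition (14) holds for every $\delta\in[\delta_*/4,1/4]$. One of the two terms of $\varepsilon_u(\delta_*)$ is at least $\varepsilon_*/2$.

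- If it is the second term, take $\delta=\delta_*/4$. The second alternative in (15) holds.
- If it is the first term, take $\delta=\delta_*/4$ when $\kappa\ge1$, and $\delta=1/4$ when $\kappa<1$. The first alternative in (15) holds.

Thus $\mathcal R^*\ge c\,\varepsilon_*^{1+\alpha}$.

Finally, take uniform inputs on $Z_0\cup Z_1$ and the identity augmentation. Let $m=0$ on $Z_0$, and let $m$ be identically zero or identically one on $Z_1$. Both problems satisfy (A1)–(A5). With probability $2^{-n_l}$ no labeled point falls in $Z_1$, and the two problems are then indistinguishable. Hence $\mathcal R^*\ge2^{-n_l}/4$. ∎

### B.3 Proof of Corollary 1

Taking $\delta=1$ gives $\varepsilon_*\ge n_u^{-\beta}$. The exponential term in Theorem 1(a) is therefore negligible when $n_l\ge C\log(2n_u)$.

If $\kappa<1$, then $\varepsilon_u$ is the constant $n_u^{-\beta}$, so $\varepsilon_*=n_u^{-\beta}$.

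If $\kappa>1$, then $\varepsilon_*$ is the smaller of the two values at which $\varepsilon_u$ meets the curves $\delta$ and $(\delta/n_l)^\beta$. Using $1/\beta=1+1/\rho_*$, these meetings occur at $\delta=n_u^{-\rho_*/(1+\rho)}$ and $\delta=(n_l/n_u)^{1/\kappa}$, respectively. Consequently
$$\varepsilon_*^{-1/\beta}=\max\Big\{n_u^{(1+\rho_*)/(1+\rho)},\ n_u^{\rho_*/\rho}\,n_l^{1-\rho_*/\rho}\Big\}.$$
The two expressions agree at $n_l=n_u^{1/(1+\rho)}$.

In Section A.4 the algorithm uses at most $\lceil\delta_*^{-\rho}\rceil$ rounds, and $\delta_*\ge\varepsilon_*$. This gives the last column of the table. ∎

### B.4 Proof of Theorem 2

Without (A3), ancestors can move into regions of negligible mass within logarithmically many steps. Put
$$K=\lceil\log_2n_u\rceil,\qquad\delta=\tfrac14K^{-1/\rho},\qquad\varepsilon=c'\delta\,n_l^{-q/\{(2+\alpha)q+d\}},\qquad h=\varepsilon^{1/q},$$
with $c'$ small. Choose $J\asymp h^{-d}$ points $e_j$ in $Q_E$, at distance at least $4h$ from each other and from its boundary. For $1\le i\le K$, let
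$$a_{j,i}=e_j+\xi+(ih/K,0,\dots,0).$$

Let $W$ consist of all the points $e_j$ and $a_{j,i}$. Give $e_j$ mass $\lambda_0=c\,\varepsilon^\alpha/J$, and give $a_{j,i}$ mass $2^{-i}\lambda_0$. Set $m_0(e_j)=1/2$ and $m_0(a_{j,i})=\delta$. Let $\pi$ move one step along the chain $e_j\to a_{j,1}\to\dots\to a_{j,K}$ and fix its last point. Put
$$g(e_j)=\tfrac12,\qquad g(a_{j,i})=1-\tfrac1K\ \ (i<K),\qquad g(a_{j,K})=0.$$
Finally, put $\psi_j(a_{j,i})=(1-1/K)^{K-i}$ and $\psi_j(e_j)=\psi_j(a_{j,1})/2\ge1/(2e)$, with $\psi_j=0$ on the other chains.

The image of $g\lambda$ under $\pi$ is at most $2\lambda$. The residual $r_j$ equals one at $a_{j,K}$, where $p_1^0=\delta$, and vanishes elsewhere. Since $1/K\ge\delta^\rho$, conditions (D1)–(D3) hold with $E_j=\{e_j\}$.

Within a chain,
$$|m_\sigma(a_{j,i})-m_\sigma(a_{j,i'})|\le\varepsilon|i-i'|/K\le\|a_{j,i}-a_{j,i'}\|^q.$$
Points of different chains in the same cube are at distance at least $h$, and their values differ by at most $2\varepsilon$. This proves (A1). The only points with margin below $1/8$ are the $e_j$. They have total mass at most $C\varepsilon^\alpha$ and margin at least $\varepsilon/(2e)$, which proves (A2).

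Since $n_u2^{-K}\le1$, the left side of (12) is at most
$$Cn_l\,\varepsilon^2\lambda_0/\delta\le Cn_l\,\varepsilon^{2+\alpha+d/q}/\delta\le Cc'^2.$$
For small $c'$, Lemma 3 gives risk at least $c\,\varepsilon J\lambda_0\ge c\,\varepsilon^{1+\alpha}$, which is the stated bound. ∎

## C Proof of Proposition 2

Take five disjoint closed cubes $G_z$ of equal volume, indexed by $z\in\{0,\frac25,\frac35,\frac23,1\}$, and set $m=z$ on $G_z$. Let $\mathbb P_l=\tilde{\mathbb P}$ be uniform on their union. Given $\tilde X$, draw its parent uniformly from a cube chosen as follows.

| Cube of $\tilde X$ | Parent in $G_0$ | Parent in $G_{2/3}$ | Parent in $G_1$ |
|---|---|---|---|
| $G_0$ | $1$ | $0$ | $0$ |
| $G_{2/5}$ | $2/5$ | $3/5$ | $0$ |
| $G_{3/5}$ | $1/10$ | $9/10$ | $0$ |
| $G_{2/3}$ | $1/3$ | $0$ | $2/3$ |
| $G_1$ | $0$ | $0$ | $1$ |

This joint law determines $\mathbb P_u$ and $\mathcal A$. Each row is exactly calibrated and gives probability at least $1/10$ to parents with $u=0$. The cubes are separated and the margin is at least $1/10$. Hence (A1)–(A5) hold with $\eta=0$ and suitable constants.

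Suppose the teacher equals $m$ on $G_0\cup G_{2/3}\cup G_1$, which contains all parents. Parents in $G_0\cup G_1$ are always kept, so the student again equals $m$ on these three cubes. This property therefore persists through all rounds.

If $\tau>2/3$, parents in $G_{2/3}$ are discarded, and the student equals zero on $G_{3/5}$. If $\tau\le2/3$, they receive label one, and the student equals $3/5$ on $G_{2/5}$. In either case, a cube of mass $1/5$ with $|2m-1|=1/5$ is misclassified. ∎
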